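# Breaking Fair Multiclass Classification: A Tight Approximation Threshold for Flipping Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who flips labels and sensitive attributes can make a fairness-constrained learner return the unconstrained risk minimizer. For binary labels and two groups, Jo, Sohn and Lee showed that the cheapest such attack flips only sensitive attributes, and conjectured that their analysis extends to non-binary data. We determine how far it extends. First, under multiclass equal opportunity, attribute flipping is optimal up to a factor of $2(1-\rho)$, where $\rho\in[0,1/2)$ measures how balanced the groups are. Second, for every such $\rho$, approximating the optimal cost within any smaller constant factor is NP-hard, even with two groups. Thus attribute flipping can cost almost twice the optimum, yet no polynomial-time attack has a better constant worst-case ratio unless $\mathrm P=\mathrm{NP}$.

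## 1 Introduction

A fairness constraint is checked on training data, so whoever can corrupt the data may be able to switch the constraint off. The amount of corruption needed to do so is a natural measure of the robustness of fair learning.

Jo, Sohn and Lee [1] computed this amount for equal opportunity with a binary label $Y$ and a binary sensitive attribute $Z$. Their attacker may change $Y$ and $Z$, pays the total variation distance, and wants the fair learner to output the unconstrained risk minimizer. They found a closed formula for the optimal cost and an optimal attack that changes only $Z$. They conjectured that the analysis can be carried over to non-binary $Y$ and $Z$.

In this work, we settle what becomes of this result. If the constraint concerns a single label, the formula and the optimality of $Z$-flipping extend to all finite label and attribute sets. If it concerns several labels, one label flip can help with two constraints at once. We show that this saves at most a factor of $2$, and at most $2(1-\rho)$ when each group has a share of at least $\rho$.

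Our main result is a matching lower bound. It is NP-hard to tell whether label flips give almost the whole saving or almost none of it. Hence, unless $\mathrm P=\mathrm{NP}$, no efficiently computable formula or attack improves on the constant $2(1-\rho)$. The hard instances have two groups and a growing number of labels. The learner optimizes over all classifiers, which on these instances amounts to solving a small linear program.

The proof also gives an unconditional separation. On some instances, every nearly optimal way of forcing the Bayes classifier makes it cease to be the Bayes classifier. The fairness constraints are then what excludes its more accurate competitors.

## 2 Related Work

### 2.1 Learning Fair Classifiers

Equal opportunity and equalized odds were introduced by Hardt et al. [2]. We use the multiclass form of equal opportunity in [3]. Lagrangian duality turns fair classification into cost-sensitive classification [4], and it describes the optimal fair classifier for both binary [5] and multiclass [3] labels. Our Lemma 3 is a version of this known description. Hou and Zhang [6] showed that the multipliers can be very large when the classifier does not see $Z$. One of our gadgets uses this effect.

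### 2.2 Data Poisoning Attacks and Defenses

Gradient-based attacks on fairness appear in [7, 8]. The accuracy and fairness attainable from corrupted data are studied in [9, 10, 11]. These works fix a budget and study the resulting damage. Model-targeted attacks [12, 13] instead fix the output and ask for the budget. For linear classifiers without fairness constraints, a reduction from vertex cover shows that minimizing the number of label flips needed to change one prediction is NP-hard [14].

The closest work is [1]. We adopt its attack model, and our upper bound applies its construction to each label separately. To our knowledge, neither the optimal cost for several protected labels nor its approximability has been determined before. Our reduction starts from a hypergraph coloring theorem of Guruswami and Lee [15].

## 3 Problem Formulation

### 3.1 Data distribution

Let $\mathcal X=\mathbb R^n$, and let $\mathcal Y$ and $\mathcal Z$ be finite sets of labels and groups. The triple $(X,Y,Z)$ has distribution $\mathcal D$, whose marginal $\mathcal D_X$ has a density. A *model* is a measurable map $h:\mathcal X\to\mathcal Y$, and its *risk* is $\Pr_{\mathcal D}(h(X)\ne Y)$. We identify models that agree $\mathcal D_X$-almost everywhere. For a nonnegative vector $c$, we write $|c|$ for the sum of its entries.

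### 3.2 Learning a model with fairness constraints

Fix a nonempty set $\mathcal Y_0\subseteq\mathcal Y$ of *protected labels*. Given $h$, define $c_y,b_y\in\mathbb R^{\mathcal Z}$ by
$$c_{y,z}=\Pr_{\mathcal D}(h(X)=y,Y=y,Z=z),\qquad b_{y,z}=\Pr_{\mathcal D}(h(X)\ne y,Y=y,Z=z).$$
These vectors record the correctly and incorrectly classified mass of label $y$.

**Definition 1.** The model $h$ is *perfectly fair* on $\mathcal D$ if, for each $y\in\mathcal Y_0$, the rate $\Pr_{\mathcal D}(h(X)=y\mid Y=y,Z=z)$ is the same for all $z$ for which it is defined. Equivalently, $c_y$ and $b_y$ are nonnegative multiples of one probability vector.

The setting of [1] is $\mathcal Y=\mathcal Z=\{0,1\}$ and $\mathcal Y_0=\{1\}$. The choice $\mathcal Y_0=\mathcal Y$ is multiclass equal opportunity. For two labels it coincides with equalized odds.

**Definition 2.** For $\rho\in[0,1/2)$, the pair $(h,\mathcal D)$ is *$\rho$-balanced* if $c_{y,z}\ge\rho|c_y|$ and $b_{y,z}\ge\rho|b_y|$ for all $y\in\mathcal Y_0$ and $z\in\mathcal Z$. Every pair is $0$-balanced.

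**Learner:** The learner minimizes risk over the perfectly fair models in a class $\mathcal H$. Let $\mathcal A_0(\mathcal D)$ be its set of solutions.

### 3.3 Flipping attacks

A *flipping attack* is a distribution $\mathcal D'$ with $\mathcal D'_X=\mathcal D_X$. It is a *pure $Z$-flipping attack* if it also preserves the law of $(X,Y)$. Primes denote quantities computed under $\mathcal D'$.

**Attacker:** An attack is *successful* for a target $h$ if $\mathcal A_0(\mathcal D')=\{h\}$. Its *cost* is $d_{\rm TV}(\mathcal D,\mathcal D')$. Let $d^\star_{\rm TV}(h)$ be the infimum of the costs of successful attacks. We compare it with
$$C(h,\mathcal D)=\sum_{y\in\mathcal Y_0}C_y,\qquad C_y=\min\{|c_y|,|b_y|\}\;d_{\rm TV}\Big(\frac{c_y}{|c_y|},\frac{b_y}{|b_y|}\Big),$$
where $C_y=0$ if either vector is zero. For two groups,
$$C_y=\frac{|c_{y,0}b_{y,1}-c_{y,1}b_{y,0}|}{\max\{|c_y|,|b_y|\}},\tag{1}$$
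which is the formula of [1].

For computational statements we use the following inputs.

**Definition 3.** A *tabular instance* consists of finitely many disjoint unit intervals, called *cells*, and rational masses $p(x,y,z)\ge0$ indexed by cell, label and group. The density of $\mathcal D$ is constant on each cell and proportional to $p$. Each cell has a unique label of largest mass. The class $\mathcal H$ consists of all models, and the target $h$ predicts that label on each cell.

Thus $h$ is the unique unconstrained risk minimizer. In tabular instances we express probabilities and costs in the units of $p$, which does not affect ratios.

**Example 1.** Let $\mathcal Y=\mathcal Y_0=\mathcal Z=\{0,1\}$ and $k>1$. There is one cell for each label $y$. It has mass $2$ on the label–group pair $(y,0)$, mass $k+1$ on $(y,1)$, and mass $k-1$ on $(1-y,1)$. By (1), $C(h,\mathcal D)=4(k-1)/(k+3)$.

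In each cell, flip the label of mass $1-1/k$ from group $0$. Then $c'_y=(1+1/k,\,k+1)$ and $b'_y=(1-1/k,\,k-1)$ are proportional, and $h$ is still the unique risk minimizer. This attack succeeds at cost $2(k-1)/k$, which is about half of $C(h,\mathcal D)$ for large $k$.

## 4 Main Results

The first theorem bounds what label flips can save.

**Theorem 1.** *Let $h$ be the unique unconstrained risk minimizer in a class $\mathcal H$, and let $(h,\mathcal D)$ be $\rho$-balanced. Then*
$$\frac{C(h,\mathcal D)}{2(1-\rho)}\le d^\star_{\rm TV}(h)\le C(h,\mathcal D).$$
*The upper bound is achieved by pure $Z$-flipping. If $|\mathcal Y_0|=1$, then $d^\star_{\rm TV}(h)=C(h,\mathcal D)$.*

The second theorem shows that the two ends of this interval cannot be told apart efficiently.

**Theorem 2.** *Fix $\rho\in[0,1/2)$ and a sufficiently small $\varepsilon>0$. For $\rho$-balanced tabular instances with $\mathcal Z=\{0,1\}$, $\mathcal Y_0=\mathcal Y$ and $C(h,\mathcal D)>0$, it is NP-hard to distinguish*
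$$d^\star_{\rm TV}(h)\le\Big(\frac1{2(1-\rho)}+\varepsilon\Big)C(h,\mathcal D)\qquad\text{from}\qquad d^\star_{\rm TV}(h)\ge(1-\varepsilon)\,C(h,\mathcal D).$$

Theorem 1 follows from the two lemmas in Sec. 4.1. Theorem 2 is proved in Sec. 5.

**Corollary 1.** *On $\rho$-balanced tabular instances, pure $Z$-flipping gives a $2(1-\rho)$-approximation of the optimal attack. Unless $\mathrm P=\mathrm{NP}$, there is no constant $\theta<2(1-\rho)$ for which a polynomial-time algorithm always outputs a number in $[d^\star_{\rm TV}(h),\theta d^\star_{\rm TV}(h)]$. The same holds for outputting the table of a successful attack whose cost lies in this interval.*

*Proof.* The first claim is Theorem 1. For the others, choose $\varepsilon$ with $\theta\big(\frac1{2(1-\rho)}+\varepsilon\big)<1-\varepsilon$. Comparing the output, or its cost, with $(1-\varepsilon)C(h,\mathcal D)$ distinguishes the cases of Theorem 2. ∎

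### 4.1 Lower and upper bounds on $d^\star_{\rm TV}(h)$

**Lemma 1.** *Let $(h,\mathcal D)$ be $\rho$-balanced, and let $h$ be perfectly fair on a flipping attack $\mathcal D'$ of cost $B$. Then $C(h,\mathcal D)\le2(1-\rho)B$. If $|\mathcal Y_0|=1$, then $C(h,\mathcal D)\le B$.*

*Proof.* Fix $y\in\mathcal Y_0$ with $C_y>0$, and write $c=c_y$ and $b=b_y$. The set $J=\{z:c_z/|c|>b_z/|b|\}$ is a nonempty proper subset of $\mathcal Z$. With $c(J)=\sum_{z\in J}c_z$, put
$$T=\begin{pmatrix}c(J)&c(\mathcal Z\setminus J)\\ b(J)&b(\mathcal Z\setminus J)\end{pmatrix}.$$
Then $\det T=C_y\max\{|c|,|b|\}$, and each entry of $T$ is at most $(1-\rho)\max\{|c|,|b|\}$. So each entry of $T^{-1}$ has absolute value at most $(1-\rho)/C_y$.

We apply the classical argument for the distance to singular matrices [16]. The matrix $T'$, formed with the same $J$, is singular by fairness. Choose $\xi$ with $T'\xi=0$ and $\|\xi\|_\infty=1$. From $\xi=T^{-1}(T-T')\xi$ we get
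$$C_y\le(1-\rho)\sum_{i,j}|T_{ij}-T'_{ij}|.$$
As $y$ varies, these entries are the probabilities of disjoint events, so their absolute changes sum to at most $2B$. This proves the first claim.

For the second claim, let $\pi$ be a probability vector and let $c'=\alpha\pi$ with $\alpha\ge0$. Then
$$|c|\,d_{\rm TV}(c/|c|,\pi)\le\max\{|(c-c')_+|,\ |(c'-c)_+|\}.\tag{2}$$
Indeed, the left side equals both $|(c-|c|\pi)_+|$ and $|(|c|\pi-c)_+|$. Use the first expression if $\alpha\le|c|$, and the second otherwise.

Now let $\mathcal Y_0=\{y\}$, and choose $\pi$ so that $c'_y$ and $b'_y$ are multiples of it. Since $\mathcal D'_X=\mathcal D_X$, the mass removed on $\{h(X)=y\}$ equals the mass added there. Call it $B_1$. On the complement, both amounts equal $B-B_1$. By the triangle inequality and (2),
$$C_y\le|c|\,d_{\rm TV}(c/|c|,\pi)+|b|\,d_{\rm TV}(b/|b|,\pi)\le B_1+(B-B_1)=B.\qquad∎$$

**Lemma 2.** *If $h$ is the unique unconstrained risk minimizer, then some pure $Z$-flipping attack of cost at most $C(h,\mathcal D)$ is successful.*

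*Proof.* For each $y\in\mathcal Y_0$ with $C_y>0$, consider the events $\{h(X)=y,Y=y\}$ and $\{h(X)\ne y,Y=y\}$. On the less likely one, resample $Z$ through a maximal coupling so that its conditional law becomes its conditional law on the other. This changes mass $C_y$ and makes $c'_y$ and $b'_y$ proportional. No model's risk changes, so $h$ is both perfectly fair and the unique risk minimizer. ∎

### 4.2 Certifying a successful attack

Consider a tabular instance with $\mathcal Z=\{0,1\}$ and $\mathcal Y_0=\mathcal Y$. For a flipping attack $\mathcal D'$, let $p'(x,y,z)$ be the mass of $(y,z)$ in cell $x$. The attack need not be uniform within a cell. Put $P'_{y,z}=\sum_xp'(x,y,z)$.

Real numbers $w_{y,z}$ are *normalized weights* if, for every $y$,
$$w_{y,0}P'_{y,0}+w_{y,1}P'_{y,1}=P'_{y,0}+P'_{y,1}.\tag{3}$$
The *score* of label $y$ in cell $x$ is $s_y(x)=\sum_zw_{y,z}\,p'(x,y,z)$.

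A perfectly fair model $g$ classifies the same fraction of $P'_{y,0}$ and of $P'_{y,1}$ correctly. Hence (3) gives
$$\sum_zw_{y,z}\Pr_{\mathcal D'}(g(X)=y,Y=y,Z=z)=\Pr_{\mathcal D'}(g(X)=y,Y=y).\tag{4}$$

**Lemma 3.** *Suppose that all $P'_{y,z}$ are positive and that $h$ is perfectly fair on $\mathcal D'$.*

*(i) If $\mathcal D'$ is successful, there are normalized weights with $s_{h(x)}(x)\ge s_y(x)$ for all cells $x$ and labels $y$.*

*(ii) If the density of $\mathcal D'$ is constant on each cell, and some normalized weights satisfy $s_{h(x)}(x)>s_y(x)$ for all $x$ and all $y\ne h(x)$, then $\mathcal D'$ is successful.*

*Proof.* (i) For a stochastic matrix $g(y\mid x)$, let $c^g_{y,z}=\sum_xg(y\mid x)p'(x,y,z)$. Consider the linear program
$$\max_g\ \sum_{y,z}c^g_{y,z}\quad\text{subject to}\quad \frac{c^g_{y,0}}{P'_{y,0}}=\frac{c^g_{y,1}}{P'_{y,1}}\ \text{ for all }y.$$

We use a theorem of Dvoretzky, Wald and Wolfowitz [17]. Given finitely many finite atomless measures on a space and a finite probability vector, the space has a measurable partition that divides every measure in the given proportions. Applied in each cell, it realizes every feasible $g$ by a perfectly fair deterministic model with the same accuracy. Therefore $h$ solves the linear program.

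By duality, there are numbers $\lambda_y$ such that $h$ maximizes $\sum_{y,z}w_{y,z}c^g_{y,z}$ over all stochastic matrices, where
$$w_{y,0}=1+\lambda_y/P'_{y,0},\qquad w_{y,1}=1-\lambda_y/P'_{y,1}.$$
These weights are normalized. The objective equals $\sum_{x,y}g(y\mid x)s_y(x)$, so $h(x)$ has the largest score in each cell.

(ii) For a perfectly fair model $g$, let $g(y\mid x)$ be the fraction of cell $x$ on which it predicts $y$. By (4), its accuracy is $\sum_{x,y}g(y\mid x)s_y(x)$. This is less than the accuracy of $h$ unless $g=h$ almost everywhere. ∎

## 5 Hardness of Improving on Attribute Flipping

A set of vertices in a hypergraph is *independent* if it contains no edge. It is a *vertex cover* if it meets every edge. We use the two-color case of the main theorem of [15].

**Lemma 4 (Guruswami and Lee [15]).** *Fix an integer $Q\ge2$ and $\sigma\in(0,1/2)$. Given a $2Q$-uniform hypergraph on $N$ vertices, it is NP-hard to distinguish the following cases.*

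- *YES: there is a $2$-coloring of the vertices in which each edge has at least $Q-1$ vertices of each color.*
- *NO: every independent set has at most $\sigma N$ vertices.*

In the reduction, each vertex has two labels on which group $0$ is classified slightly too well. The attacker can hide this by removing correctly classified mass of group $0$, or by adding misclassified mass of group $0$. One label flip can do a removal for one vertex and an addition for another. However, removal weakens $h$ in proportion to the weight of group $0$. The edges force the vertices where this weight is below $1$ to form an independent set.

### 5.1 Construction

Given $\rho$ and $\varepsilon$, fix the following rational constants:

- $M>1$ with $\frac1{M+1}>\rho$ and $\frac{M+1}{2M}<\frac1{2(1-\rho)}+\varepsilon$, obtained by taking $\frac1{M+1}$ slightly above $\rho$;
- $u\in(2,M+1)$ and an integer $Q\ge2$ with $(Q-1)u>2Q$;
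- $\sigma\in(0,1/2)$ with $2\sigma\le\varepsilon$.

Let $G=(V,E)$ be a $2Q$-uniform hypergraph with $N$ vertices. Deleting isolated vertices and taking disjoint copies preserve both cases of Lemma 4. We may therefore assume that no vertex is isolated, $|E|\ge2$, $N$ is even, and $N>2u/\sigma$.

Let $L$ be a large integer and put $a=|E|L$. Below, $O(1)$ and $O(1/L)$ denote quantities of absolute value at most $q(N)$ and $q(N)/L$, for a polynomial $q$ depending only on the fixed constants. Every requirement that $L$ be large is met by taking $L$ to be a suitable polynomial in $N$.

Each vertex $v$ has two *vertex labels* $v^+$ and $v^-$. If $y$ is one of them, $\bar y$ denotes the other, and $\deg y$ is the degree of $v$. Each edge $e$ is also a label. Let $\hat e$ be the set of the $4Q$ vertex labels belonging to vertices of $e$.

For each vertex label $y$ there is a *swap cell* $S_y$ and a *filler cell* $F_y$. For each edge $e$ and each $y\in\hat e$ there is a *check cell* $K_{e,y}$. The nonzero masses are as follows.

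| Cell | $h$ | Mass of the predicted label | Other mass |
|---|---|---|---|
| $S_y$ | $y$ | $a$ on $(y,0)$ and $\sigma$ on $(y,1)$ | $a$ on $(\bar y,0)$ |
| $F_y$ | $y$ | $M(a-1)-\sigma$ on $(y,1)$ | $M(a+1)-L\deg y$ on $(\bar y,1)$ |
| $K_{e,y}$ | $e$ | $(L+1)/2$ on each of $(e,0)$ and $(e,1)$ | $L$ on $(y,1)$ |

For large $L$, the predicted label has strictly the largest mass in every cell. So this is a tabular instance, and it can be built in polynomial time.

For a vertex label $y$,
$$c_y=(a,\ M(a-1)),\qquad b_y=(a,\ M(a+1)).\tag{5}$$
For an edge label, $c_e$ has equal entries and $b_e=0$. Hence the instance is $\rho$-balanced for large $L$. By (1),
$$C(h,\mathcal D)=\frac{4NMa}{(M+1)a+M}\le\frac{4NM}{M+1}.\tag{6}$$

Under any attack of cost at most $4N$, all $P'_{y,z}$ are positive. Moreover, for each vertex label $y$ and any normalized weights,
$$\frac{P'_{y,0}}{P'_{y,1}}=\frac1M+O(1/L),\qquad w_{y,1}=1+(1-w_{y,0})\frac{P'_{y,0}}{P'_{y,1}}.\tag{7}$$

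### 5.2 Upper bound from a coloring

**Proposition 1.** *In the YES case, $d^\star_{\rm TV}(h)\le2N$.*

*Proof.* Enlarge the smaller color class to a set $U$ of exactly $N/2$ vertices. Every edge has at least $Q-1$ vertices in $U$. Call a vertex label *heavy* if its vertex is in $U$, and *light* otherwise. There are $N$ labels of each kind. All flips below are uniform within a cell.

**Label flips.** For each light $y$, take mass $2a/(a+1)$ from $(y,0)$ in $S_y$ and divide it equally among the pairs $(y',0)$ with $y'$ heavy. For each heavy $y$, move mass $2/(a+1)$ from $(y,0)$ to $(\bar y,0)$ in $S_y$. The total mass moved is $2N$. Afterwards,
$$(c'_{y,0},b'_{y,0})=\begin{cases}\big(\frac{a-1}{a+1}\,a,\ a\big)&\text{if $y$ is light},\\[2pt] \big(\frac{a-1}{a+1}(a+2),\ a+2\big)&\text{if $y$ is heavy}.\end{cases}$$
By (5), the ratio of correct to incorrect mass in group $1$ is also $(a-1)/(a+1)$. So $h$ satisfies the constraint of every vertex label.

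**Weights of vertex labels.** Set $w_{y,0}=0$ for light $y$ and $w_{y,0}=u$ for heavy $y$, and define $w_{y,1}$ by (7). The labels $y$ and $\bar y$ receive the same weights. For light $y$ we have $w_{y,1}\ge1$. For heavy $y$ we have $w_{y,1}=(M+1-u)/M+O(1/L)$, which is at least a positive constant.

Let $\bar w_e$ be the average of $w_{y,1}$ over $y\in\hat e$. For large $L$,
$$\bar w_e\le1+\frac1M\Big(1-\frac{(Q-1)u}{2Q}\Big)+O(1/L)\le1.\tag{8}$$

**Attribute flips and weights of edge labels.** Let $\gamma>0$ be small. In $K_{e,y}$, move the signed amount $\gamma(w_{y,1}-\bar w_e)$ from $(e,0)$ to $(e,1)$. These amounts sum to zero over $y\in\hat e$, so $P'_{e,0}=P'_{e,1}$. The weights
$$w_{e,0}=1-\frac L{2\gamma},\qquad w_{e,1}=1+\frac L{2\gamma}$$
are therefore normalized. We still have $b'_e=0$, so $h$ is perfectly fair.

**Scores.** We check the condition of Lemma 3(ii). A label absent from a cell has score zero there.

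- In $K_{e,y}$, inequality (8) gives $s_e=L+1+L(w_{y,1}-\bar w_e)>Lw_{y,1}=s_y>0$.
- In $F_y$, the two labels present have the same positive weight, and $y$ has more mass.
- In $S_y$ with $y$ light, $s_y\ge\sigma$ and $s_{\bar y}=0$. Each heavy label has score at most $2u/N<\sigma$.
- In $S_y$ with $y$ heavy, $s_{\bar y}>0$ and $s_y-s_{\bar y}=\sigma w_{y,1}-4u/(a+1)>0$ for large $L$.

Thus the attack is successful. The cost of the attribute flips tends to zero as $\gamma\to0$, so $d^\star_{\rm TV}(h)\le2N$. ∎

### 5.3 Lower bound from vertex covers

**Proposition 2.** *If the smallest vertex cover of $G$ has size $\tau$, then*
$$d^\star_{\rm TV}(h)\ge(1-\sigma)\frac{4M}{M+1}\,\tau.$$

*Proof.* Let $\mathcal D'$ be a successful attack of cost $B$. We may assume $B\le4N$, since otherwise the bound is immediate. The positive entries of $p'-p$ sum to at most $B$, and so do those of $p-p'$. Take the weights given by Lemma 3(i).

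**Step 1: The weights of vertex labels are bounded.** Let $W$ be the maximum of $|w_{y,z}|$ over vertex labels $y$ and groups $z$. Replacing $p'$ by $p$ changes the difference between the scores of two vertex labels by at most $8NW$.

In $S_y$ and in $F_y$, compare $y$ with a vertex label outside $\{y,\bar y\}$. This gives
$$aw_{y,0}+\sigma w_{y,1}\ge-8NW,\qquad (M(a-1)-\sigma)\,w_{y,1}\ge-8NW.$$
Both $a$ and $M(a-1)-\sigma$ are at least $L$, so $w_{y,z}\ge-9NW/L$.

By (7), each group carries at least a $1/(M+2)$ fraction of the mass of label $y$. Hence (3) gives $w_{y,z}\le(M+2)(1+9NW/L)$. Together these bounds show that $W\le(M+2)(1+9NW/L)$. So $W\le2(M+2)$ once $L\ge18(M+2)N$.

Consequently, every vertex label satisfies
$$w_{y,z}\ge-O(1/L),\qquad w_{y,1}=1+\frac{1-w_{y,0}}M+O(1/L),\qquad w_{y,0}=w_{\bar y,0}+O(1/L).\tag{9}$$
For the last relation, the inequality $s_y(S_y)\ge s_{\bar y}(S_y)$ gives $aw_{y,0}\ge aw_{\bar y,0}-O(1)$, and the cell $S_{\bar y}$ gives the reverse.

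**Step 2: The weights define a vertex cover.** The weights of an edge label $e$ may be unbounded, but (4) determines its total score on the cells where it is predicted:
$$\sum_{y\in\hat e}s_e(K_{e,y})=|c'_e|=4QL+O(1).$$
Each term is at least $s_y(K_{e,y})=Lw_{y,1}+O(1)$. Hence the average of $w_{y,1}$ over $\hat e$ is at most $1+O(1/L)$. By (9), some $y\in\hat e$ has $w_{y,0}\ge1-O(1/L)$.

Choosing the vertex of one such label from each edge gives a vertex cover $U$. By (9), for each $v\in U$ there is a number $\omega_v\ge1$ such that both labels $y$ of $v$ satisfy
$$w_{y,0}=\omega_v+O(1/L),\qquad -O(1/L)\le w_{y,1}\le1+O(1/L).\tag{10}$$

**Step 3: Every vertex of the cover is expensive.** Fix $v\in U$. Sums over $y$ now range over $\{v^+,v^-\}$. Define the added and removed masses
$$A_z=\sum_y\sum_x\big(p'(x,y,z)-p(x,y,z)\big)_+,\qquad R_z=\sum_y\sum_x\big(p(x,y,z)-p'(x,y,z)\big)_+,$$
and put $\Gamma=\sum_y(b'_{y,0}-c'_{y,0})$. We bound $\Gamma$ in three ways.

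First, fairness gives
$$b'_{y,0}-c'_{y,0}=\frac{P'_{y,0}}{P'_{y,1}}\,(b'_{y,1}-c'_{y,1}).$$
Before the attack, $b_{y,1}-c_{y,1}=2M$. So (7) implies
$$\Gamma\ge4-\frac{A_1+R_1}M-O(1/L).\tag{11}$$

Second, $b_{y,0}=c_{y,0}$ before the attack, so
$$\Gamma\le A_0+R_0.\tag{12}$$

Third, we use the swap cells. Let
$$t_y=p'(S_{\bar y},y,0)-p'(S_y,y,0),\qquad r_y=p'(S_y,y,1)-p'(S_{\bar y},y,1).$$
Both are $O(1)$. Adding the inequalities $s_y(S_y)\ge s_{\bar y}(S_y)$ for the two labels of $v$ gives
$$\sum_yw_{y,0}\,t_y\le\sum_yw_{y,1}\,r_y.$$
By (10),
$$\omega_v\sum_yt_y\le\sum_y(r_y)_++O(1/L)\le2\sigma+A_1+O(1/L).$$
The right side is nonnegative and $\omega_v\ge1$, so the same bound holds for $\sum_yt_y$.

Any mass of $(y,0)$ outside the two swap cells of $v$ was added by the attacker. Hence $\Gamma\le\sum_yt_y+A_0$, and
$$\Gamma\le A_0+A_1+2\sigma+O(1/L).\tag{13}$$

Multiply (12) by $1/M$ and (13) by $1-1/M$, add them, and compare with (11). For large $L$ we obtain
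$$A_0+A_1+\frac{R_0+R_1}M\ge4-2\sigma-O(1/L)\ge4(1-\sigma).$$
Different vertices have different labels. Summing over $v\in U$ therefore gives $B+B/M\ge4(1-\sigma)|U|\ge4(1-\sigma)\tau$. ∎

### 5.4 Proof of Theorem 2

In the YES case, Proposition 1 and (6) give, for large $L$,
$$\frac{d^\star_{\rm TV}(h)}{C(h,\mathcal D)}\le\frac{M+1}{2M}+\frac1{2a}\le\frac1{2(1-\rho)}+\varepsilon.$$
In the NO case, $\tau\ge(1-\sigma)N$, because the complement of a vertex cover is independent. Proposition 2 and (6) give
$$d^\star_{\rm TV}(h)\ge(1-\sigma)^2\,C(h,\mathcal D)\ge(1-\varepsilon)\,C(h,\mathcal D).$$
The theorem now follows from Lemma 4. ∎

**Remark 1 (Two-stage attacks).** The general attack of [1] first makes $h$ the unconstrained risk minimizer and then flips attributes. Suppose that a successful attack on our instance leaves $h$ an unconstrained risk minimizer. Then the weights $w\equiv1$ satisfy the conclusion of Lemma 3(i), so Step 3 applies with $U=V$. The attack therefore costs at least $(1-\sigma)C(h,\mathcal D)$. On YES instances, all such attacks lose almost the full factor $2(1-\rho)$, however much computation they use.

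**Remark 2 (Finite training sets).** In Proposition 1, take $1/\gamma$ to be a sufficiently large integer of polynomial size. Then the clean and poisoned tables have a common denominator of polynomial size. Clearing it gives a training set of polynomial size and an attack that flips whole samples. Fair empirical risk minimization over all randomized classifiers is exactly the linear program in Lemma 3, so both propositions carry over, with an arbitrarily small relative loss in the first. For this learner, the minimum number of flipped samples is thus NP-hard to approximate within any constant below $2(1-\rho)$.

## 6 Conclusion

We determined how well sensitive attribute flipping performs beyond the binary setting when the target is the unconstrained risk minimizer. It is exactly optimal for one protected label. Under multiclass equal opportunity it is optimal within a factor of $2(1-\rho)$, and improving this constant is NP-hard for every $\rho\in[0,1/2)$.

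Several questions remain. Our reduction uses many labels, perfect fairness and an unrestricted hypothesis class. We do not know the threshold for a fixed number of labels, for a constant fairness tolerance, or for linear classifiers. Appendix A gives a factor of $2$ for multiclass equalized odds, and it is open whether an efficient attack can improve it.

## Appendix A: Extension to Other Fairness Metrics

Let $h$ be the unique unconstrained risk minimizer. Below, $\pi$ ranges over probability vectors on $\mathcal Z$, and events of probability zero are omitted. Each minimum is a linear program.

**Proposition 3.** *(i) Suppose fairness means demographic parity, that is, $h(X)$ is independent of $Z$. Then*
$$d^\star_{\rm TV}(h)=\min_\pi\sum_i\Pr_{\mathcal D}(h(X)=i)\;d_{\rm TV}\big(\mathcal D_{Z\mid h(X)=i},\,\pi\big).$$

*(ii) Suppose fairness means equalized odds, that is, $h(X)$ is independent of $Z$ given $Y$. Then $C_{\rm EO}/2\le d^\star_{\rm TV}(h)\le C_{\rm EO}$, where*
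$$C_{\rm EO}=\sum_y\min_\pi\sum_i\Pr_{\mathcal D}(h(X)=i,Y=y)\;d_{\rm TV}\big(\mathcal D_{Z\mid h(X)=i,Y=y},\,\pi\big).$$

*Both upper bounds are achieved by pure $Z$-flipping.*

*Proof.* For the upper bounds, use a maximal coupling on each conditioning event to change the law of $Z$ to the minimizing $\pi$. This makes $h$ fair and changes no risk.

For the lower bound in (i), a flipping attack preserves the law of $h(X)$. After a successful attack, $(h(X),Z)$ therefore has law $\Pr_{\mathcal D}(h(X)=i)\,\pi_z$ for some $\pi$. Its distance from the original law of $(h(X),Z)$ is the displayed sum, and this distance is at most the cost.

For the lower bound in (ii), let $m_{i,y}$ be the vector with entries $\Pr_{\mathcal D}(h(X)=i,Y=y,Z=z)$. After a successful attack, the vectors $m'_{i,y}$ with a given $y$ are multiples of one probability vector. Applying (2) to each of them gives
$$C_{\rm EO}\le\sum_{i,y}\|m_{i,y}-m'_{i,y}\|_1\le2\,d_{\rm TV}(\mathcal D,\mathcal D').\qquad∎$$
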